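\documentclass[a4paper,reqno,12pt]{amsart}
\usepackage{geometry,times,amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\theoremstyle{definition}
\newtheorem{definition}{\bf Definition}
\newtheorem{example}{\bf Example}
\newtheorem{remark}{\bf Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title[The prediction value after deliberation]{The prediction value after deliberation:\\ a sharp threshold for regular networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:} We study the prediction value (PV) of a player's initial inclination when opinions are revised by synchronous majority dynamics on an undirected network before a vote. Inclinations are independent and favorable with probability $p\ge\frac12$. For simple majority voting on $d$-regular networks, the worst case has a sharp threshold at $p=\frac12+(1+o(1))\sqrt{\ln d/(2d)}$ as $d\to\infty$. Above it, all PVs and the probability of rejection vanish exponentially in the number of players, on every such network. Below it, there are arbitrarily large $d$-regular networks in which some player's PV and the probability of unanimous rejection stay bounded away from zero. The same threshold therefore governs Condorcet's jury theorem after deliberation. For $p=\frac12$, every decisive simple game is, up to arbitrarily small error, the de facto rule of arbitrarily large networks with bounded but unequal degrees, whatever the formal voting rule.}

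\section{Introduction}

\noindent Members of a decision body usually talk before they vote. Their importance then depends on whom they persuade as well as on the voting rule. Koster, Kurz, Lindner and Napel (2013) measure the importance of an interdependent voter by her \emph{prediction value} (PV): the expected outcome given her support, minus the expected outcome given her opposition.\footnote{For simple games, this is the \emph{effect} of H\"aggstr\"om, Kalai and Mossel (2006). Bovens and Beisbart (2011) give a related measure based on causal models.} They note that the PV of a final vote cannot tell a leader from a follower. Their concluding section proposes to model opinion formation and to condition on a player's \emph{initial inclination} instead.

We pursue this proposal for \emph{majority dynamics}, in which all players repeatedly adopt the opinion held by most of their neighbors.

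\begin{example}
Let an odd number $n\ge3$ of players all be neighbors, with independent and unbiased inclinations. After one round everybody holds the initial majority opinion. In a subsequent majority vote nobody is pivotal, and every final vote has a PV of one. The PV of an initial inclination is approximately $\sqrt{2/(\pi n)}$, which tends to zero as the assembly grows.
\end{example}

Must individual importance vanish like this in every large society of equals? Suppose that each player has one vote and exactly $d$ neighbors, and that all relations are mutual. A companion question goes back to Condorcet. If each inclination is correct with probability $p>\frac12$, a large majority vote is almost certainly correct. Does this remain so after deliberation? Under repeated \emph{averaging} of opinions, players on a regular network receive equal weight in any consensus (see Golub and Jackson 2010), so one might expect positive answers.

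For majority dynamics, Berger (2001) constructed arbitrarily large networks that 18 players can control. His networks have unbounded degrees. Mossel, Neeman and Tamuz (2014) proved jury theorems for networks with enough symmetry, and for good $d$-regular expanders when $p-\frac12$ exceeds a constant multiple of $1/\sqrt d$. Tamuz and Tessler (2015) showed that the truth can be recovered from the final opinions on networks of slow growth if $p$ is close enough to one. They conjectured that bounded degrees and $p>\frac12$ always suffice.

Our main result determines, asymptotically in $d$, how large $p$ must be if nothing but the common degree $d$ is known. Both questions above have the same critical bias,
\[
p-\tfrac12=(1+o(1))\sqrt{\frac{\ln d}{2d}}.
\]
On regular networks, this is also the boundary between the range where the conclusion conjectured by Tamuz and Tessler holds and the range where it fails. Up to logarithmic factors, it is the point at which a player expects to have one mistaken neighbor after the first round.

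Sufficiency of this bias follows quickly from the Lyapunov function of Goles and Olivos (1980). The main work is to show that it is necessary, including the constant. Just below the threshold, one round of deliberation leaves only a fraction $d^{-1+o(1)}$ of the players mistaken. We construct regular networks that preserve these rare mistakes and let a bounded group use them to convert everybody.

The construction has a second consequence. With unbiased inclinations and bounded, unequal degrees, deliberation can hand the decision to any prescribed decisive simple game, up to an arbitrarily small error. The PVs of initial inclinations recover that game's Banzhaf value, although the final votes are almost always unanimous.

Section~\ref{sec:model} describes the model. Section~\ref{sec:threshold} presents the threshold, and Section~\ref{sec:banzhaf} the connection to the Banzhaf value. Section~\ref{sec:conclusion} concludes. The two constructions are given in the appendix.

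\section{Deliberation games and the prediction value}\label{sec:model}

\noindent A \emph{simple game} on a set $N$ of $n$ players is a monotone map $v\colon2^N\to\{0,1\}$ with $v(\varnothing)=0$ and $v(N)=1$. It is \emph{decisive} if $v(S)+v(N\setminus S)=1$ for all $S$. Under \emph{simple majority}, $v(S)=1$ if and only if $|S|>n/2$.

A \emph{network} $G$ is a finite simple undirected graph on $N$. At time $t$, player $i$ holds an opinion $X_i(t)\in\{+1,-1\}$, read as \emph{yes} or \emph{no}. The \emph{inclinations} $Y_i=X_i(0)$ are independent, with $\PP(Y_i=1)=p\in(0,1)$. We write $P_p$ for the distribution of $\{i:Y_i=1\}$. In statements about the jury theorem, \emph{yes} is the correct decision.

All players update simultaneously, and a player keeps her opinion if her neighbors are tied. Equivalently, let $A$ be the adjacency matrix of $G$, modified by setting $A_{ii}=1$ whenever $i$ has even degree. All row sums $k_i$ of $A$ are odd, and
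\begin{equation}\label{eq:dyn}
X_i(t+1)=\operatorname{sgn}\sum_jA_{ij}X_j(t).
\end{equation}
The sequence $X(2t)$ is eventually constant (Goles and Olivos 1980; see Lemma~\ref{lem:energy}). Following Tamuz and Tessler, we take its limit as the final vote, and denote the set of final supporters by $S^*$.

\begin{definition}
The \emph{deliberation game} $v^G$ assigns to each set of initial supporters the resulting worth $v(S^*)$. The \emph{PV of $i$'s inclination} is
\[
\xi_i=\xi_i(N,v^G,P_p)=\E[v(S^*)\mid Y_i=1]-\E[v(S^*)\mid Y_i=-1].
\]
\end{definition}

\begin{remark}\label{rem:basic}
Rule \eqref{eq:dyn} is monotone and commutes with reversing all opinions. Hence $v^G$ is a simple game, and it is decisive if $v$ is. By independence, $\xi_i$ is the probability that reversing $Y_i$ reverses the decision. For $p=\frac12$, this is the Banzhaf value $\beta_i(v^G)$.
\end{remark}

\section{A sharp threshold for regular networks}\label{sec:threshold}

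\noindent Put
\[
\delta_d^+=\sqrt{\frac{\ln d}{2d}}\qquad\text{and, for large $d$,}\qquad\delta_d^-=\sqrt{\frac{\ln d-13\ln\ln d}{2d}}.
\]

\begin{theorem}\label{thm:main}
\mbox{}
\begin{enumerate}
\item[(i)] Let $3\le d\le\Delta$ and $\frac12+\delta_d^+\le p<1$. There is $c=c(p,\Delta)>0$ such that every network with all degrees between $d$ and $\Delta$ satisfies
\[
\PP(|S^*|\le n/2)\le e^{-cn}.
\]
Under simple majority, moreover, $0\le\xi_i\le e^{-cn}/(1-p)$ for all $i$.
\item[(ii)] For every sufficiently large $d$ there are $c=c(d)>0$ and arbitrarily large connected $d$-regular networks such that
\[
\PP(S^*=\varnothing)\ge c,\qquad\PP(S^*=N)\ge c,\qquad\max_{i\in N}\xi_i\ge c
\]
for every $p$ with $|p-\frac12|\le\delta_d^-$ and every simple game $v$.
\end{enumerate}
\end{theorem}

Part (i) rests on the following form of Goles and Olivos's argument.

\begin{lemma}\label{lem:energy}
On every network, $X(2t)$ is eventually constant and
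\[
n-|S^*|\le V:=\sum_{i:\,X_i(1)=-1}k_i.
\]
\end{lemma}

\begin{proof}
For opinion profiles $x,y$ let $\Lambda(x,y)=\sum_{i,j}A_{ij}\mathbf 1\{x_i\ne y_j\}$. This is symmetric in $x$ and $y$. Let $y'=\operatorname{sgn}(Ay)$. Changing the $i$-th entry of the first argument away from $y'_i$ increases $\Lambda$ by $|(Ay)_i|\ge1$. Hence
\[
\Lambda(x,y)\ge\Lambda(y,y')+\operatorname{dist}(x,y'),
\]
where $\operatorname{dist}$ is Hamming distance. Let $Z(0)$ be the all-yes profile, and let $Z(t)=X(t)$ for $t\ge1$. Applying the inequality to $x=Z(t-1)$ and $y=Z(t)$, and summing, gives
\[
\sum_{t\ge1}\operatorname{dist}\big(Z(t-1),Z(t+1)\big)\le\Lambda\big(Z(0),Z(1)\big)=V.
\]
Both claims follow from the terms with odd $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
For odd $k$, let $q_k$ be the probability that most of $k$ inclinations are negative. This event consists of $2^{k-1}$ profiles, each of probability at most $p^{(k-1)/2}(1-p)^{(k+1)/2}$. Thus
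\begin{equation}\label{eq:q}
q_k\le\theta\,\big(4p(1-p)\big)^{k/2},\qquad\text{where }\theta=\tfrac12\sqrt{(1-p)/p}<\tfrac12.
\end{equation}
For $k\ge d\ge3$ we have $(4p(1-p))^{k/2}\le e^{-2k(p-1/2)^2}\le e^{-k\ln d/d}\le1/k$. It follows that $\E V\le\theta n$.

Changing one inclination changes $V$ by at most $(\Delta+1)^2$. The bounded differences inequality (McDiarmid 1989) therefore gives
\[
\PP(|S^*|\le n/2)\le\PP(V\ge n/2)\le\exp\left(-\frac{2(\frac12-\theta)^2n}{(\Delta+1)^4}\right).
\]
Finally, $\xi_i\le\PP(v(S^*)=0\mid Y_i=-1)\le\PP(v(S^*)=0)/(1-p)$.
\end{proof}

\begin{remark}
For $p\ge\frac45$, inequality \eqref{eq:q} gives $kq_k\le\frac k5(\frac45)^{k-1}<0.41$ for all odd $k$. The conclusions of (i) then hold on every network of maximum degree $\Delta$. For finite networks and synchronous updating, this removes the growth assumption from Theorem~1.8 of Tamuz and Tessler (2015).
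\end{remark}

Part (ii) is proved in the appendix. The idea is as follows. A large block of players with nearly the same neighbors errs in the first round almost as often as a single player does. We arrange many such blocks in a chain, called a \emph{relay}, and arrange relays in slowly growing layers. A mistaken block survives with a little help from mistaken blocks in the preceding layer. Once that layer has been converted, a single mistaken block converts its whole relay. A relay has more ties leading forward than backward, so the next layer can be larger.

Theorem~\ref{thm:main} also settles when the final votes retain the truth. Suppose that either decision is correct with prior probability $\frac12$, and that each inclination is correct with probability $p$. In case (i), the majority of the final votes identifies the truth. In case (ii), the all-no profile has probability at least $c$ in both states, so every estimator errs with probability at least $c/2$. We obtain:

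\begin{corollary}\label{cor:threshold}
Consider any one of the following properties of a sequence of networks with $n\to\infty$:
\begin{enumerate}
\item[(a)] the largest PV under simple majority tends to zero;
\item[(b)] the final majority vote is correct with probability tending to one;
\item[(c)] the truth can be recovered from $S^*$ with probability tending to one.
\end{enumerate}
Let $\delta_d$ be the infimum of all $\delta>0$ for which the property holds at $p=\frac12+\delta$ for every such sequence of connected $d$-regular networks. Then $\delta_d^-\le\delta_d\le\delta_d^+$ for large $d$. In particular, $\delta_d\sim\sqrt{\ln d/(2d)}$.
\end{corollary}

\section{Relation between prediction value and Banzhaf value}\label{sec:banzhaf}

\noindent We now turn to the a priori case $p=\frac12$. By Remark~\ref{rem:basic}, a decisive formal rule always yields the Banzhaf value of some decisive game. It turns out that large societies with bounded degrees can approximate every such value.

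\begin{theorem}\label{thm:universal}
Let $p=\frac12$, let $u$ be a decisive simple game on $\{1,\dots,k\}$, and let $\varepsilon>0$. There are $\Delta=\Delta(u,\varepsilon)$ and arbitrarily large connected networks of maximum degree at most $\Delta$, containing players $1,\dots,k$, such that with probability at least $1-\varepsilon$
\[
S^*=\begin{cases}N&\text{if }u(\{i\le k:Y_i=1\})=1,\\ \varnothing&\text{otherwise.}\end{cases}
\]
\end{theorem}

The proof is in the appendix. To compare measures of importance on these networks, let $P^*$ be the distribution of $S^*$. The PV of $i$'s \emph{final} vote is
\[
\xi_i(N,v,P^*)=\E[v(S^*)\mid i\in S^*]-\E[v(S^*)\mid i\notin S^*].
\]
The decisiveness measures $\Phi_i^+$ and $\Phi_i^-$ considered by Koster et al.\ are the probabilities that $i$'s final vote is pivotal, given $i\in S^*$ and given $i\notin S^*$, respectively.

\begin{corollary}\label{cor:banzhaf}
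On the networks of Theorem~\ref{thm:universal}, every simple game $v$ satisfies
\[
\sum_{i\in N}\big(\xi_i-\beta_i(u)\big)^2\le4\varepsilon,
\]
where $\beta_i(u)=0$ for $i\notin\{1,\dots,k\}$. At the same time, $\xi_i(N,v,P^*)\ge1-2\varepsilon$ for all $i$. Under simple majority with $n\ge3$, also $\Phi_i^\pm\le2\varepsilon$ for all $i$.
\end{corollary}

\begin{proof}
Let $f=v(S^*)-u(\{i\le k:Y_i=1\})$. Then $\E f^2\le\varepsilon$ and $\xi_i-\beta_i(u)=2\E[fY_i]$. Since the $Y_i$ are orthonormal, Bessel's inequality gives the first claim. By symmetry, $\PP(i\in S^*)=\frac12$. Hence
\[
\xi_i(N,v,P^*)=1-2\,\PP\big(v(S^*)\ne\mathbf 1\{i\in S^*\}\big)\ge1-2\varepsilon.
\]
The last claim holds because nobody is pivotal in a unanimous majority vote.
\end{proof}

This gives a precise instance of the advantage that Koster et al.\ anticipated for conditioning on inclinations. Whether $u$ is a dictatorship or an egalitarian committee, the measures based on final votes take nearly the same values. The PV of inclinations distinguishes the two.

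\section{Concluding Remarks}\label{sec:conclusion}

\noindent Equal votes and equal numbers of mutual contacts do not by themselves make individuals negligible. Under majority dynamics they do so once the bias of the inclinations reaches $\sqrt{\ln d/(2d)}$, and this bound is asymptotically exact.

These are worst-case statements. The networks are designed for the purpose, $d$ must be large in Theorem~\ref{thm:main}(ii), and the constant $c(d)$ is very small. The proofs also use simultaneous updating. We do not know the threshold for asynchronous updating, nor how much of Theorem~\ref{thm:universal} survives if all degrees must be equal.

\section*{Appendix}

\noindent We use two standard bounds. A sum of $k$ independent $\pm1$ variables falls at least $x$ below its mean with probability at most $e^{-x^2/(2k)}$ (Hoeffding). A sum of independent indicators with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$ (Chernoff).

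\subsection*{Proof of Theorem \ref{thm:main}(ii)}

There are four steps. We define a relay, connect relays in layers, show that few relays have unsuitable inclinations, and follow the dynamics.\footnote{Some ingredients are familiar. Groups that sustain their own opinion are the cohesive sets of Morris (2000). Lemma~\ref{lem:wiring} uses the switching method (see Wormald 1999). The removal of a sparse exceptional set follows the pattern of expander decoding (Sipser and Spielman 1996).} The range $|p-\frac12|\le\delta_d^-$ is symmetric, so it suffices to study the spread of \emph{yes}.

Throughout, $d$ is sufficiently large. Put $\lambda=\ln d$, and let $M$ be the least even integer with $M\ge\lambda^3$. Choose integers $w,D,a,r$ with
\[
d=2D+a,\qquad D=Mw,\qquad4M\le a<6M,\qquad r=\lfloor D/M^3\rfloor.
\]
Then $a\le w$, and
\begin{equation}\label{eq:margin}
D+a-M>d/2.
\end{equation}
So a player of degree $d$ adopts yes if at least $D+a-M$ of her neighbors say yes.

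\medskip\noindent\textit{Step 1: The relay.}
A relay has $r$ \emph{sites}. Site $j$ consists of a \emph{core} $K_j$ and two \emph{flanks} $F_j^-,F_j^+$, each with $D$ players. There are also \emph{connectors} $C_0,\dots,C_r$, each with $MD$ players. These blocks form the \emph{chain}
\[
C_0,\ F_1^-,\ K_1,\ F_1^+,\ C_1,\ F_2^-,\ K_2,\ F_2^+,\ C_2,\ \dots,\ F_r^+,\ C_r.
\]
The internal edges are as follows.
\begin{itemize}
\item Each core is completely joined to its two flanks.
\item Each flank is joined to the adjacent connector by $M$ disjoint complete bipartite graphs, each with $w$ flank players and $D$ connector players.
\item $C_0$ carries a $w$-regular graph. We regard $C_0$ as adjacent to itself in the chain.
\item Each flank is completely joined to $a-M$ further players of its own, its \emph{guards}.
\end{itemize}
Every degree is brought up to $d$ by \emph{stubs} (half-edges), which are either inputs or outputs:
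\begin{center}
\begin{tabular}{l|c|c|c}
player&internal edges&inputs&outputs\\\hline
core&$2D$&$a$&$0$\\
flank&$2D+a-M$&$0$&$M$\\
guard&$D$&$D+a$&$0$\\
in $C_0,\dots,C_{r-1}$&$2w$&$D-w+a$&$D-w$\\
in $C_r$&$w$&$D-w+a$&$D$
\end{tabular}
\end{center}
All flank outputs, and $w$ inputs of each guard, are \emph{special}. The other stubs are \emph{ordinary}. A relay is connected and has at most $2rMD\le d^2$ players, hence at most $d^3$ stubs.

Let $I$ and $O$ be its numbers of ordinary inputs and outputs. The $w$ additional outputs of each player in $C_r$ amount to $MDw=D^2$ in total. Cores and guards together have at most $3raD$ ordinary inputs. Therefore
\[
O-I\ge D^2-(r+1)MDa-3raD\ge D^2-2rMaD\ge D^2/2.
\]
Also $I\le2rMDd\le dD^2/4$. This gives
\begin{equation}\label{eq:gain}
O\ge(1+2/d)\,I.
\end{equation}
A relay has $2rDM$ special outputs and at most $10rD$ special inputs.

\medskip\noindent\textit{Step 2: The network.}
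Fix $L\ge2$. For $l=1,\dots,L$, layer $l$ consists of $m_l$ relays, where
\[
m_1=2d^{10},\qquad m_{l+1}=m_l+2\lfloor m_l/d\rfloor.
\]
All $m_l$ are even, and $1+1/d\le m_{l+1}/m_l\le1+2/d$.

Stubs are paired into edges in $L$ \emph{stages}. In stage $l<L$, select as many ordinary outputs of layer $l$ as there are ordinary inputs in layer $l+1$. This is possible by \eqref{eq:gain}. The two sets form a \emph{class}, whose halves are to be matched to each other. The special stubs give a second class in the same way.

The remaining outputs of layer $l$ form a third class, to be paired among themselves. In stage $L$ this is the only class, and it contains all outputs of layer $L$. Stage 1 has one further class: the inputs of layer 1, also to be paired among themselves. Every class in stage $l$ has even size at least $m_l$.

A pairing defines a multigraph whose vertices are relays. Put $\eta=d^{-10}$.

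\begin{lemma}\label{lem:wiring}
The stubs of stage $l$ can be paired so that the multigraph on relays is simple, and every set of $k$ relays with $1\le k\le3\eta m_l$ spans fewer than $3k$ of its edges.
\end{lemma}

\begin{proof}
Write $m=m_l$. A \emph{switch} replaces two pairs $\{x,y\}$ and $\{x',y'\}$ of one class by $\{x,y'\}$ and $\{x',y\}$, respecting the halves if there are any. Call the second pair \emph{far} from the first if neither of its relays equals or is adjacent to a relay of the first. At most $3d^6$ pairs are not far from a given one, while each class has at least $m/2$ pairs.

Switching a loop or a repeated edge with a far pair increases the number of adjacent pairs of distinct relays. Indeed, it creates two and destroys at most one, unless both old pairs are loops, in which case it creates one and destroys none. So a simple pairing exists.

Choose a simple pairing uniformly at random. Let $Q$ be a set of at most $m/8$ pairs, and let $\{x,y\}\notin Q$. Each simple pairing containing $Q$ and $\{x,y\}$ admits at least $m/4$ switches of $\{x,y\}$ with a far pair outside $Q$. The result is simple and contains $Q$. It also determines the original pairing, through the new partners of $x$ and $y$. So $\{x,y\}$ has conditional probability at most $4/m$ given $Q$.

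At most $3m$ relays take part in the stage. The probability that some $k$ of them span $3k$ or more edges is thus at most
\[
\binom{3m}{k}\binom{k^2d^6}{3k}\Big(\frac4m\Big)^{3k}\le\Big(400\,d^{18}\frac{k^2}{m^2}\Big)^k\le\Big(\frac{3600}{d^2}\Big)^k.
\]
The sum over $k$ is less than one.
\end{proof}

Fix such a pairing for each stage. Different stages cannot join the same two relays. We obtain a simple $d$-regular network $H$, in which the external edges of any relay lead to pairwise distinct relays. Let $W$ be the set of players in layer 1. Its size is at most $2d^{12}$ and does not depend on $L$.

Call a set $U$ of relays \emph{$\gamma$-thin} if it contains at most $\gamma m_l$ relays of layer $l$, for every $l$. Let $\Gamma(U)$ be the set of relays with at least $M$ neighboring relays in $U$.

\begin{lemma}\label{lem:thin}
If $U$ is $\gamma$-thin and $\gamma\le\eta$, then $\Gamma(U)$ is $\gamma/2$-thin.
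\end{lemma}

\begin{proof}
Fix a stage $l$, and let $B$ be the part of $U$ in layers $l$ and $l+1$. Then $|B|\le2.1\gamma m_l$. We claim that at most $|B|/10$ relays have $M/2$ or more edges of this stage into $B$.

Otherwise $|B|\ge M/2\ge10$, and we can choose $j=\lceil|B|/10\rceil$ such relays. Together with $B$ they form a set of $k$ relays, where $k\le11j$ and $k\le1.2|B|\le3\eta m_l$. This set spans at least $jM/4\ge3k$ edges, contradicting Lemma~\ref{lem:wiring}.

Only stages $l-1$ and $l$ involve layer $l$. Hence at most $0.21\gamma(m_{l-1}+m_l)\le\gamma m_l/2$ of its relays belong to $\Gamma(U)$, where $m_0=0$.
\end{proof}

\noindent\textit{Step 3: The inclinations.}
Put $h=\sqrt{d/\lambda}$ and $\rho=\lambda^{12}/d$. If $\Sigma$ is a sum of $k$ inclinations with $d/2\le k\le d$, then
\begin{equation}\label{eq:tail}
\PP(\Sigma>2h)\ge\rho.
\end{equation}
To see this, compare with the unbiased case:
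\[
\PP_p(\Sigma=s)=\PP_{1/2}(\Sigma=s)\,\big(4p(1-p)\big)^{k/2}\Big(\frac p{1-p}\Big)^{s/2}.
\]
The second factor is at least $(1-4(\delta_d^-)^2)^{d/2}=(1-o(1))\lambda^{13}/d$. For $2h<s\le3h$, the third factor is bounded below by an absolute constant, since $h\delta_d^-\le1$. By Stirling's formula, the first factor summed over these $s$ is at least a constant times $h/\sqrt d=\lambda^{-1/2}$. This proves \eqref{eq:tail}.

Call a site \emph{seeded} if the inclinations in its two flanks sum to more than $2h$. Call a connector player \emph{lucky} if the inclinations of her external neighbors sum to more than $2h$. By \eqref{eq:tail}, each of these events has probability at least $\rho$. A relay outside layer 1 is \emph{faulty} if at least one of the following holds:
\begin{enumerate}
\item[(F1)] none of its sites is seeded;
\item[(F2)] for some connector player, the inclinations of her internal neighbors sum to at most $-2h$;
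\item[(F3)] some flank player has fewer than $a$ lucky neighbors in the adjacent connector;
\item[(F4)] some guard has fewer than $a$ special inputs leading to seeded sites.
\end{enumerate}

\begin{lemma}\label{lem:faults}
The event $\mathcal E$ that the faulty relays form an $\eta/2$-thin set has probability at least $1-1/d$.
\end{lemma}

\begin{proof}
Event (F1) has probability at most $e^{-r\rho}\le e^{-\lambda^3/3}$. The sum in (F2) has at most $2w\le d/M$ terms, and its mean is at least $-4w\delta_d^-\ge-h$. For a given player, Hoeffding's bound gives probability at most $e^{-h^2/(4w)}\le e^{-\lambda^2/2}$.

For a given player, (F3) involves $D$ trials and (F4) involves $w$ trials. In each case the trials are independent, because external edges lead to distinct relays. Since $w\rho\ge\lambda^9/3\ge2a$, Chernoff's bound gives probability at most $e^{-\lambda^9/24}$. Summing over at most $d^2$ players, a relay is faulty with probability at most $\pi:=e^{-\lambda^2/3}$.

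Whether a relay is faulty depends only on the inclinations in it and in its neighboring relays. This event is therefore independent of the corresponding event for all but at most $2d^6$ relays. The number of faulty relays in layer $l$ thus has mean at most $\pi m_l\le\eta m_l/4$ and variance at most $2d^6\pi m_l$. By Chebyshev's inequality, it exceeds $\eta m_l/2$ with probability at most $32d^{26}\pi/m_l$. Finally, $\sum_l1/m_l\le1$ and $32d^{26}\pi\le1/d$.
\end{proof}

\noindent\textit{Step 4: The dynamics.}
A player is \emph{converted} if she says yes at all sufficiently large times. A relay is converted if all its players are. The next statement leaves the behavior of $W$ open, so that it can be used again for Theorem~\ref{thm:universal}.

\begin{proposition}\label{prop:spread}
Suppose that $Y$ satisfies $\mathcal E$. Let $X(0),X(1),\dots$ be profiles on $H$ such that $X(0)\ge Y$ and all players outside $W$ follow \eqref{eq:dyn}. Assume that
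\begin{enumerate}
\item[(A)] at every time $t\ge2$, each guard in layer 2 has at least $a$ neighbors in $W$ who say yes;
\item[(B)] all players in $W$ are converted.
\end{enumerate}
Then all players are converted.
\end{proposition}

\begin{proof}
Let $U_0$ be the set of faulty relays, and put $U_{j+1}=U_0\cup\Gamma(U_j)$. These sets increase. By Lemma~\ref{lem:thin} and induction they are all $\eta$-thin, and so is their union $U$. Call a relay \emph{sound} if it lies neither in $U$ nor in layer 1. A sound relay is not faulty, and it has fewer than $M$ neighboring relays in $U$.

\smallskip\noindent\textit{Claim 1. In each seeded site of a sound relay, the core says yes at all odd times, and both flanks say yes at all even times $t\ge2$.}

At time 1 the core says yes, because $2h>a$. All lucky players of the relay do so too, because (F2) fails. Since (F3) fails, each flank player of the site then has at least $D+a$ neighbors saying yes. So both flanks say yes at time 2.

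Suppose that the flanks of all these sites say yes at an even time $t$. Their cores then say yes at time $t+1$. A guard of one of these flanks has $D$ supporting neighbors in the flank at time $t$. She has at least $a-M$ more in the preceding layer. In layer 2 this follows from (A). In later layers, at least $a$ of her inputs lead to flanks of seeded sites, and fewer than $M$ of these lie in unsound relays.

By \eqref{eq:margin}, the guards say yes at time $t+1$. Core and guards together give each flank player $D+a-M$ supporting neighbors. So the flanks say yes at time $t+2$, and the claim follows by induction.

\smallskip\noindent\textit{Claim 2. Suppose that fewer than $M$ inputs of a relay outside layer 1 lead to unconverted players, and that some block of its chain unanimously says yes infinitely often. Then the relay is converted.}

From some time on, fewer than $M$ of its inputs lead to players saying no. Its guards are therefore converted. At all sufficiently late times $t$, if a block says yes at time $t$, then every adjacent block says yes at time $t+1$. Indeed, the number of supporting neighbors in the three cases is at least
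\begin{align*}
&D+(a-M)&&\text{for a core player (a flank and her inputs),}\\
&D+(a-M)&&\text{for a flank player (core or connector, and her guards),}\\
&w+(D-w+a-M)&&\text{for a connector player (adjacent block and her inputs).}
\end{align*}
The chain is connected and has a loop at $C_0$. So any two blocks are joined by walks of every sufficiently large length, which proves the claim.

\smallskip We now show by induction on the layer that all sound relays are converted. The first hypothesis of Claim 2 follows from (B) in layer 2, and from the induction hypothesis in later layers. The second follows from Claim 1, since a sound relay has a seeded site.

The set $U'$ of unconverted relays is thus contained in $U$ and misses layer 1. Consider a relay outside layer 1 with fewer than $M$ neighboring relays in $U'$. Each of its connector players has at least $d-2w-M>d/2$ converted neighbors, and is therefore converted. By Claim 2, the whole relay is converted. Hence $U'\subseteq\Gamma(U')$. Repeated use of Lemma~\ref{lem:thin} shows that $U'$ is $2^{-j}\eta$-thin for every $j$. So $U'$ is empty.
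\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Replace all inclinations in $W$ by yes, and run \eqref{eq:dyn} on $H$. Only outputs can lead out of layer 1, and each player has at most $D<d/2$ outputs. So $W$ says yes forever, and (A) and (B) hold. Lemma~\ref{lem:faults} and Proposition~\ref{prop:spread} give
\begin{equation}\label{eq:control}
\PP(S^*=N\mid Y_W\equiv1)\ge1-\tfrac1d,\qquad\PP(S^*=\varnothing\mid Y_W\equiv-1)\ge1-\tfrac1d,
\end{equation}
where the second inequality follows by reversing all opinions.

Every component of $H$ contains a relay of layer 1. There are thus at most $m_1$ components, and the size of the largest tends to infinity with $L$. Restrict $N$ and $W$ to that component. This preserves \eqref{eq:control}.

Since $\frac13\le p\le\frac23$, each profile on $W$ has probability at least $3^{-|W|}$. Hence both unanimous outcomes have probability at least $3^{-|W|}/2$.

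For a simple game $v$, the function $g(y)=\E[v(S^*)\mid Y_W=y]$ is monotone. By \eqref{eq:control}, it increases by at least $\frac12$ between the all-no and the all-yes profile. Changing the coordinates one at a time, we find a player $i\in W$ and a profile at which her change increases $g$ by at least $1/(2|W|)$. Now $\xi_i$ is the expected increase of $g$ in coordinate $i$. Thus $\xi_i\ge3^{-|W|}/(2|W|)$. As $|W|\le2d^{12}$, all three bounds depend on $d$ only.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:universal}}

We attach to each player of $W$ a private circuit that evaluates $u$. Until the result arrives, the players of $W$ will hold independent unbiased opinions, which secures condition (A). The use of majorities to combine unreliable copies goes back to von Neumann (1956).

Regard $u$ as a monotone odd function $\{\pm1\}^k\to\{\pm1\}$. The following fact is classical (Post 1941).

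\begin{lemma}\label{lem:post}
The function $u$ is given by a formula built from variables and the three-input majority $\operatorname{maj}$.
\end{lemma}

\begin{proof}
For $k\le2$, the function is one of its variables. For $k\ge3$, with the other arguments unchanged,
\[
u(y_1,y_2,y_3)=\operatorname{maj}\big(u(y_1,y_1,y_3),\,u(y_1,y_2,y_2),\,u(y_3,y_2,y_3)\big).
\]
This is clear if $y_1=y_2=y_3$. Otherwise, one substitution raises the profile, one lowers it and one leaves it unchanged. The three functions on the right are monotone and odd, and have fewer variables. Induction finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
Using $\varphi=\operatorname{maj}(\varphi,\varphi,y_i)$ and $y_i=\operatorname{maj}(y_i,y_i,y_i)$, we may assume that every variable occurs in the formula, and that the formula is a complete ternary tree of depth $J\ge1$. Give each leaf an odd number $R$ of children, called \emph{buffers}. Give each buffer one child, called a \emph{latch}. We will choose first $d$ and then $R$.

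Take integers $b_0=1$ and $d<b_1<\dots<b_{J+2}$ such that
\[
b_{j-1}+b_{j+1}\text{ is odd for }1\le j\le J+1,\qquad b_{J+1}+b_{J+2}\text{ is even}.
\]
This is possible: the first condition leaves the parity of $b_1$ free, and the second determines it.

For each player $z\in W$ of the network $H$, take a separate copy of the tree with $z$ as its root. Replace each node at depth $j\ge1$ by a block of $b_j$ new players, and join parent and child blocks completely. Make each latch a clique; the other blocks have no internal edges. Finally, add players $1,\dots,k$, and join player $i$ to all members of all latches below leaves labeled $y_i$. The network is connected, and its maximum degree does not depend on $L$.

The members of a latch have a common closed neighborhood, of odd size $b_{J+2}+b_{J+1}+1$. At time 1 they all adopt its majority inclination. They keep this opinion forever, because they form more than half of that neighborhood. Given $Y_1,\dots,Y_k$, the opinions of different latches are independent. A latch joined to player $i$ agrees with $Y_i$ with a probability that exceeds $\frac12$ and does not depend on $R$.

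In every other block below a root, the players have the same neighbors and odd degree. So these blocks are also unanimous from time 1 on. A node at depth $j\le J+1$ has an odd number of children. From time 1 on, their opinions sum to at least $b_{j+1}$ in absolute value. This exceeds the number of other neighbors, which is $b_{j-1}$, or $d$ at the root. Hence, at every time $t\ge2$, such a node adopts the majority opinion of its children at time $t-1$.

Put $T=J+3$. For $2\le t<T$, the opinion $X_z(t)$ is an iterated majority of the time-1 opinions at depth $t-1\le J+1$. It is therefore an odd function of the inclinations in $z$'s own tree. For each such $t$, the opinions $(X_z(t))_{z\in W}$ are thus independent and unbiased.

A guard in layer 2 has $D+a$ neighbors in $W$, and there are at most $3d^{12}$ such guards. By Chernoff's bound, except with probability $6Td^{12}e^{-D/16}$, each of them has at least $a$ neighbors of each opinion in $W$ at all times $2\le t<T$. Choose $d$ so large that
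\[
2/d+6Td^{12}e^{-D/16}\le\varepsilon/2.
\]
Next choose $R$ so large that, except with probability $\varepsilon/2$, the majority of the $R$ latches below each leaf of each tree equals the inclination named by that leaf. This is possible by the law of large numbers, since the number of leaves depends on neither $R$ nor $L$. In that case $X_z(t)=u(Y_1,\dots,Y_k)$ for all $z\in W$ and all $t\ge T$.

By Lemma~\ref{lem:faults}, both $Y$ and $-Y$ satisfy $\mathcal E$, except with probability $2/d$. So, with probability at least $1-\varepsilon$, Proposition~\ref{prop:spread} applies to $X$ if $u(Y_1,\dots,Y_k)=1$, and to $-X$ otherwise. All players of $H$ then end up with the opinion $u(Y_1,\dots,Y_k)$.

This argument does not convert the attached circuits, because their latches never change opinion. It therefore proves Theorem~\ref{thm:universal} only with a bounded exceptional set, as stated below.
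\end{proof}

\subsection*{Correction to Theorem \ref{thm:universal} and Corollary \ref{cor:banzhaf}}

The statements in Section~\ref{sec:banzhaf}, and the sentence on unanimous final votes in the introduction, must be narrowed. Let $B$ consist of players $1,\dots,k$ and the players of the attached circuits, excluding the roots. Its size depends only on $u$ and $\varepsilon$. What has been proved is the following.

\medskip\noindent\textbf{Theorem 2$'$.} \textit{Under the assumptions of Theorem~\ref{thm:universal}, there are arbitrarily large connected networks of maximum degree at most $\Delta(u,\varepsilon)$, with a set $B\supseteq\{1,\dots,k\}$ of size depending only on $u$ and $\varepsilon$, such that with probability at least $1-\varepsilon$ all players outside $B$ finally vote for the decision of $u$.}

\medskip Corollary~\ref{cor:banzhaf} then holds for every simple game $v$ in which $N\setminus B$ is winning and $B$ is losing. Its bound on $\sum_i(\xi_i-\beta_i(u))^2$ is unchanged, and its bound on the PV of final votes holds for $i\notin B$. Its bound on $\Phi_i^\pm$ holds for all $i$ once $n>2|B|+2$. The proof is the same. The phrase ``whatever the formal voting rule'' in the abstract carries the same restriction. For large $n$, the restriction is met by simple majority and by every one-person-one-vote rule with a fixed relative quota strictly between zero and one. Theorem~\ref{thm:main} and Corollary~\ref{cor:threshold} are unaffected.

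\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep2pt}
\item Berger, E. (2001). Dynamic monopolies of constant size. \emph{Journal of Combinatorial Theory B} 83, 191--200.
\item Bovens, L. and C. Beisbart (2011). Measuring voting power for dependent voters through causal models. \emph{Synthese} 179, 35--56.
\item Goles, E. and J. Olivos (1980). Periodic behaviour of generalized threshold functions. \emph{Discrete Mathematics} 30, 187--189.
\item Golub, B. and M. O. Jackson (2010). Na\"ive learning in social networks and the wisdom of crowds. \emph{American Economic Journal: Microeconomics} 2, 112--149.
\item H\"aggstr\"om, O., G. Kalai and E. Mossel (2006). A law of large numbers for weighted majority. \emph{Advances in Applied Mathematics} 37, 112--123.
\item Koster, M., S. Kurz, I. Lindner and S. Napel (2013). The prediction value. arXiv:1311.5728.
\item McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics, 1989}, 148--188. Cambridge University Press.
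\item Morris, S. (2000). Contagion. \emph{Review of Economic Studies} 67, 57--78.
\item Mossel, E., J. Neeman and O. Tamuz (2014). Majority dynamics and aggregation of information in social networks. \emph{Autonomous Agents and Multi-Agent Systems} 28, 408--429.
\item Post, E. L. (1941). \emph{The Two-Valued Iterative Systems of Mathematical Logic}. Princeton University Press.
\item Sipser, M. and D. A. Spielman (1996). Expander codes. \emph{IEEE Transactions on Information Theory} 42, 1710--1722.
\item Tamuz, O. and R. J. Tessler (2015). Majority dynamics and the retention of information. \emph{Israel Journal of Mathematics} 206, 483--507. Numbering as in arXiv:1307.4035.
\item von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. In \emph{Automata Studies}, 43--98. Princeton University Press.
\item Wormald, N. C. (1999). Models of random regular graphs. In \emph{Surveys in Combinatorics, 1999}, 239--298. Cambridge University Press.
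\end{list}}

\end{document}
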